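# Exact smooth regularizations of hybrid optimal control problems with transversal crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems whose dynamics and running cost jump across a smooth interface. Haberkorn and Trélat gave conditions under which smoothed versions of such problems converge as the width ε of the transition layer tends to zero. We ask whether the limit is needed. We construct an explicit regularization, independent of the boundary conditions, that for every small ε has exactly the hybrid optimal cost and final time and, outside the layer, exactly the hybrid trajectory and adjoint vectors. We assume that the hybrid solution is unique among relaxed trajectories, comes from an ordinary control, and crosses the interface transversally. We also assume either that all controls cross in the same direction at the crossing points, or that the extremal lifts are normal and all maximizing controls do so. The result is applied to orbit transfer with eclipses and to Snell's problem, where the usual stratified blends are exact only for isolated targets.

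**Key words.** optimal control, hybrid control, exact regularization, finite convergence, orbit transfer with eclipse

**AMS subject classifications.** 49J15, 49K15, 34A38

## 1. Introduction and main results

### 1.1. Hybrid optimal control

Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$. The interface is $\{z=0\}$; curved and moving interfaces are discussed in Remark 1.4. Let $\Omega$ be a compact subset of a Euclidean space. Let $f_\pm=(g_\pm,a_\pm)$ and $f^0_\pm$ be functions of $(t,x,u)\in\mathbb R\times\mathbb R^n\times\Omega$ that are continuous together with their first derivatives in $(t,x)$. Here $a_\pm$ is the $z$-component. Consider the system

$$\dot x=f_\pm(t,x,u),\qquad \dot x^0=f^0_\pm(t,x,u)\qquad\text{when }\pm z>0. \tag{1.1}$$

The problem (HOCP) is to minimize $x^0(t_f)$ subject to

$$x^0(0)=0,\qquad x(0)\in M_0,\qquad (t_f,x(t_f))\in M_1,\qquad (t,x(t))\in B, \tag{1.2}$$

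where $M_0\subset\mathbb R^n$, $M_1\subset(0,\infty)\times\mathbb R^n$ and $B\subset\mathbb R\times\mathbb R^n$ are compact. This covers fixed and free final times.

We use the extended state and dynamics

$$\xi=(X,z),\quad X=(t,y,x^0),\qquad F_\pm=(G_\pm,a_\pm),\quad G_\pm=(1,g_\pm,f^0_\pm),$$

and omit the sign when the side is clear. After cutting off the data outside a neighborhood of $B$, some $L\ge1$ bounds $F_\pm$ and $\partial_\xi F_\pm$.

A *relaxed trajectory* is a Lipschitz curve, parameterized by $t$, whose velocity satisfies the following almost everywhere. Off the interface it lies in $\operatorname{co}F(\xi,\Omega)$. On the interface it equals $w_-+w_+$, where each $w_\pm$ is tangent to the interface and lies in the convex cone generated by $F_\pm(\xi,\Omega)$. This allows fewer sliding motions than Filippov's convention; see [1] for a comparison.

Let $\bar\xi$ be a trajectory satisfying (1.2) and meeting the interface at finitely many times. An *extremal lift* of $\bar\xi$ is a covector $\pi=(P,p_z)\not\equiv0$, with $P=(p_t,p_y,p^0)$ and $p^0\le0$, that is Lipschitz between these times, has $P$ continuous, and satisfies

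$$\dot\pi=-\int_\Omega\partial_\xi\langle\pi,F(\bar\xi,u)\rangle\,d\mu_t(u),\qquad \langle\pi,\dot{\bar\xi}\rangle=0\quad\text{a.e.}, \tag{1.3}$$

$$\langle\pi,F(\bar\xi,u)\rangle\le0\quad\text{for all }u\in\Omega, \tag{1.4}$$

$$p(0)\in\mathcal N_{M_0}(\bar x(0)),\qquad -(p_t,p)(t_f)\in\mathcal N_{M_1}(t_f,\bar x(t_f)). \tag{1.5}$$

Here $p=(p_y,p_z)$, $\mathcal N$ denotes the limiting normal cone, and $\mu_t$ is a relaxed control generating $\bar\xi$. If $\mu_t=\delta_{\bar u(t)}$, we speak of a lift of $(\bar\xi,\bar u)$. These are the conditions of the hybrid maximum principle: the continuity of $P$ and the second equality in (1.3) give the jump formula [7, (1.5)]. For a smooth system the definition is the same, with $\pi$ continuous.

The jumps make shooting methods delicate, so one often smooths (1.1) in a layer $\{|z|<\varepsilon\}$. Haberkorn and Trélat [7] studied the convergence of the resulting trajectories and adjoint vectors as $\varepsilon\to0$. Convergence of sensitivities was obtained in [11], and with the rate $O(\varepsilon)$ in [13]. For discontinuous costs, [4] passes to the limit under a weakened transversality assumption. In all these works the hybrid solution is recovered as a limit.

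The definition of a regularization in [7] requires only convergence away from the interface, and leaves the dynamics in the layer free. This suggests our question: *can this freedom be used to obtain the hybrid solution exactly, at a positive value of ε?*

Section 1.2 gives a construction and section 1.3 states that it is exact. The proof is in section 2, and section 3 contains two applications.

### 1.2. Regularization procedure

The idea is to stop the system briefly at the interface and exchange the two dynamics while neither acts. The lost time is recovered by running slightly faster in the rest of the layer.

Let $0<\varepsilon\le1$ and $0<\kappa\le1/(2L)$, and set $r=\kappa^2\varepsilon/10$ and $K=1/\kappa$. We call $\{|z|\le r\}$ the *collar*. Choose $C^\infty$ functions on $\mathbb R$ as follows.

- $\phi$ is odd and vanishes on $[-r,r]$. It satisfies $0<\phi'\le2$ elsewhere, and $\phi(\zeta)=\zeta$ for $|\zeta|\ge3r$.
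- $\psi$ is odd and supported in $[-\varepsilon,\varepsilon]$. It satisfies $\psi(\zeta)=\zeta$ for $|\zeta|\le3r$, $|\psi|\le4r$, and $-\kappa^2\le\psi'\le1$.
- $\chi$ is even. It satisfies $\chi(a)=|a|$ for $|a|\ge\kappa$, and $\max(|a|,\kappa/2)\le\chi(a)\le\kappa$ otherwise.
- $b$ takes values in $[0,1]$, vanishes on $(-\infty,-r]$, and equals $1$ on $[r,\infty)$.

We denote the time and state of the regularized system by $\tau$ and $(y,\zeta)$. Let $s_\pm$ be the value of $a_\pm/\chi(a_\pm)$ at $(\tau,y,\phi(\zeta),u)$. A hat on a function with index $\pm$ means evaluation at

$$(\tau-s_\pm\psi(\zeta),\ y,\ \phi(\zeta),\ u).$$

Set

$$D_\pm=\phi'(\zeta)+\psi'(\zeta)\chi(\hat a_\pm),\qquad \theta_\pm=\phi'(\zeta)/D_\pm,$$

$$f^\varepsilon_\pm=\big(\theta_\pm\hat g_\pm,\ \hat a_\pm/D_\pm\big),\qquad f^{0\varepsilon}_\pm=\theta_\pm\hat f^0_\pm+K(1-\theta_\pm),$$

and finally

$$(f^\varepsilon,f^{0\varepsilon})=(1-b(\zeta))\,(f^\varepsilon_-,f^{0\varepsilon}_-)+b(\zeta)\,(f^\varepsilon_+,f^{0\varepsilon}_+). \tag{1.6}$$

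We have $D_\pm\ge\kappa/2$ for $|\zeta|\le3r$, and $D_\pm\ge1-L\kappa^2\ge1/2$ elsewhere. Hence (1.6) is as regular as $f_\pm$ and $f^0_\pm$; in particular it is $C^\infty$ if they are. It coincides with (1.1) outside the layer. For $C^1$ data it is therefore a regularization in the sense of [7, Definition 1.4].

We denote by $(\mathrm{OCP})_\varepsilon$ the problem with dynamics and cost (1.6), measurable controls with values in $\Omega$, and constraints (1.2).

### 1.3. Main results

Our basic assumptions are the following.

**(A1)** Among relaxed trajectories, (HOCP) has a unique solution $\bar\xi$, defined on $[0,t_f]$, with cost $V$. It is generated by an ordinary control $\bar u$, and the graph of $\bar x$ lies in the interior of $B$.

**(A2)** The component $\bar z$ vanishes only at finitely many times $t_1,\dots,t_N\in(0,t_f)$. There are signs $\sigma_i$ and a constant $c_0>0$ such that $\sigma_i\dot{\bar z}\ge c_0$ a.e. near $t_i$. Writing $\bar\xi_i=\bar\xi(t_i)$, some $v_i\in\Omega$ satisfies $\sigma_ia_\pm(\bar\xi_i,v_i)>0$ for both signs.

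We also use one of the following two conditions.

**(A3)** Every extremal lift of $\bar\xi$ has $p^0<0$. Its limits $\pi_\pm$ at each $t_i$, from the sides $\pm z>0$, satisfy

$$\langle\pi_\pm,F_\pm(\bar\xi_i,u)\rangle=0\ \Longrightarrow\ \sigma_ia_\pm(\bar\xi_i,u)>0 .$$

**(A3′)** $\sigma_ia_\pm(\bar\xi_i,u)>0$ for every $i$, both signs, and every $u\in\Omega$.

**Theorem 1.1.** *Assume* (A1), (A2), *and either* (A3) *or* (A3′). *There is $\varepsilon_0>0$ such that the following holds for all $\varepsilon,\kappa\in(0,\varepsilon_0)$.*

1. *$(\mathrm{OCP})_\varepsilon$ has a unique optimal trajectory $x^\varepsilon$. Its cost is $V$ and its final time is $t_f$. It has an optimal control $u^\varepsilon$ such that*
$$x^\varepsilon(t)=\bar x(t)\quad\text{and}\quad u^\varepsilon(t)=\bar u(t)\qquad\text{whenever }|\bar z(t)|\ge\varepsilon .$$
2. *The extremal lifts of $(x^\varepsilon,u^\varepsilon)$ are in bijection with those of $(\bar\xi,\bar u)$. Corresponding lifts are equal whenever $|\bar z(t)|\ge\varepsilon$.*

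Formula (1.6) uses no information about the solution. If the regularization may depend on the crossing points and directions, the third assumption can be dropped.

**Corollary 1.2.** *Under* (A1) *and* (A2) *alone, there is a regularization for which item 1 holds for all small $\varepsilon$. It is as regular as the data, and it agrees with* (1.1) *outside a neighborhood of the interface that shrinks to the interface as $\varepsilon\to0$.*

*Remark 1.3.* Regular crossings in the sense of [7, Definition 1.1] satisfy the inequality on $\dot{\bar z}$ in (A2). The existence of $v_i$ can then be arranged without changing the hybrid trajectories: replace $\Omega$ by $\Omega^2$ and let each side use its own component. The implication in (A3) follows from (A2) when the maximizing control is unique on each side at $t_i$. In contrast with [7], we do not assume convexity, uniqueness of the lift, or any property of the regularized controls.

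*Remark 1.4.* The coordinates $(y,z)$ are needed only near the interface. They may depend on time, and $y$ may range over a manifold. The results thus apply to a $C^2$ interface with a product neighborhood. They also apply to general partitions when $B$ is a thin tube around $\bar x$, provided that near each crossing the boundary is a regular level set in $x$ of a $C^2$ function of $(t,x)$.

*Remark 1.5.* Taking $\kappa=\varepsilon$ gives one family that is eventually exact for each boundary value problem satisfying the assumptions. Alternatively, one can fix $\kappa$ and scale the profiles with $\varepsilon$. Then (1.6) is bounded uniformly in $\varepsilon$ and has first derivatives $O(1/\varepsilon)$, like the usual regularizations.

*Remark 1.6.* Tangential contacts are a real obstruction. Take no control, $\dot y=1$, $\dot z=-2y$, $f^0_-=0$, $f^0_+=1$ and $t_f=2$. The cost from $(-1,s-1)$ is $2\sqrt{\max(s,0)}$. No locally Lipschitz system without control reproduces it for all $s$ near $0$.

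*Remark 1.7.* Several ingredients have precedents. Hybrid domains are glued in [10]. Strips crossed at unit speed are inserted in [5], at the price of a delay. Time-freezing [9] is exact, but adds a clock variable and produces a discontinuous system. Duplication of variables [2, 3, 6] produces a smooth problem of higher dimension for a prescribed sequence of regions, and we use it in Lemma 2.4. Moser's interpolation of twist maps by Hamiltonian flows [8] is an exact realization result in a similar spirit. To our knowledge, the compensation by $\psi$ and the resulting exactness theorem are new.

## 2. Proof of the main result

We first show that every transversal hybrid trajectory has an exact smooth copy. The difficulty is that the regularized system has other trajectories, which wait in the collar, or turn back in the layer and keep the time gained there. We replace each such passage by a transversal one followed by a jump parallel to the interface. A multiplier argument then shows that the jump vanishes if the cost is at most $V$.

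### 2.1. Preliminaries

#### 2.1.1. Change of variables

In this subsection $K$ may be any real number. Write $\eta=(Y,\zeta)$, with $Y=(\tau,y,x^0)$, for the regularized extended state, and $F^\varepsilon$ for its dynamics. The quantities $\theta,D,\hat F$ refer to the side given by the sign of $\zeta$, and $\theta=0$ in the collar. With $E=(1,0,K)$, the $Y$-component of $F^\varepsilon$ is $\theta\hat G+(1-\theta)E$.

For $\sigma=\pm1$ define

$$\Phi_\sigma(Y,\zeta)=\big(Y-\sigma\psi(\zeta)E,\ \phi(\zeta)\big).$$

This map is the identity outside the layer, and a diffeomorphism from the complement of the collar onto $\{z\ne0\}$. We say that $u$ is *$\sigma$-transversal at $\xi$* if $\sigma a_\pm(\xi,u)>2\kappa$ for the side containing $\xi$, and for both sides if $z=0$.

**Lemma 2.1.** *There is a scalar $e=e(\eta,u,\sigma)$ such that*

$$d\Phi_\sigma(\eta)\,F^\varepsilon(\eta,u)=\theta\hat F+e\,(E,0). \tag{2.1}$$

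*Moreover,*

$$0\le\theta\le2,\qquad 1-\theta\ge-2L\kappa^2,\qquad e\ge-2L\kappa^2\theta. \tag{2.2}$$

*If $u$ is $\sigma$-transversal at $\xi=\Phi_\sigma(\eta)$, then $e=0$, $\hat F=F(\xi,u)$ and $\sigma\dot\zeta>0$.*

*Proof.* Differentiation gives (2.1) with $e=1-\theta-\sigma\psi'\dot\zeta$. In the collar $|\dot\zeta|\le1$, so $e=1-\sigma\dot\zeta\ge0$. Outside the collar,

$$1-\theta=\psi'\chi(\hat a)/D,\qquad e=\psi'\,(\chi(\hat a)-\sigma\hat a)/D.$$

These can be negative only where $\psi'<0$, and there $\theta=1/D\le2$. This proves (2.2).

If $u$ is $\sigma$-transversal, then $L|\psi|\le\kappa$ gives $s_\pm=\sigma$ on the relevant sides. The hat therefore means evaluation at $\xi$, and $\chi(\hat a)=\sigma\hat a$. The last assertions follow. ∎

A *transversal passage* is a hybrid arc from $z=-\sigma\varepsilon$ to $z=\sigma\varepsilon$ whose control is a.e. $\sigma$-transversal, and at whose crossing point some $v\in\Omega$ is $\sigma$-transversal. Parameterize it by $z$, as $(X(z),u(z))$. Its *copy* is the curve

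$$Y(\zeta)=X(\phi(\zeta))+\sigma\psi(\zeta)E,\qquad|\zeta|\le\varepsilon,$$

with control $u(\phi(\zeta))$ outside the collar and $v$ inside. The copy of a whole trajectory is obtained by replacing each passage by its copy.

**Proposition 2.2.**

(a) *The copy of a transversal passage is a trajectory of $F^\varepsilon$ with the same initial and final time, state and cost. Conversely, a regularized arc across the layer whose control is a.e. $\sigma$-transversal at $\Phi_\sigma(\eta)$ traces a copy.*

(b) *The formula*

$$\pi^\varepsilon=d\Phi_\sigma^*\pi=\big(P,\ \phi'p_z-\sigma\psi'\langle P,E\rangle\big) \tag{2.3}$$

*is a bijection from the solutions of* (1.3) *along the passage with $P$ continuous onto the continuous solutions of the corresponding equations along the copy. For every $u\in\Omega$,*

$$\langle\pi^\varepsilon,F^\varepsilon(\eta,u)\rangle=\theta\langle\pi,\hat F\rangle+e\langle P,E\rangle. \tag{2.4}$$

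*Proof.* (a) Outside the collar,

$$\frac{dY}{d\zeta}=\frac{\phi'G}{a}+\sigma\psi'E=\frac Da\big(\theta G+(1-\theta)E\big).$$

Inside it, $dY/d\zeta=\sigma E$ and $F^\varepsilon(\eta,v)=(E,\sigma)$. Thus $\sigma\,d\tau/d\zeta$ lies between two positive constants, and the copy, parameterized by $\tau$, solves the regularized system. The endpoints agree because $\Phi_\sigma$ is the identity there.

Conversely, Lemma 2.1 shows that $\zeta$ is strictly monotone and that $\Phi_\sigma(\eta)$ has velocity $\theta F$. After a change of parameter, $\Phi_\sigma(\eta)$ is a transversal passage.

(b) Outside the collar, and for a fixed transversal control value, $\Phi_\sigma$ locally maps $F^\varepsilon$ to $\theta F$. The adjoint equation of $\theta F$ is

$$\dot\pi=-\theta\,\partial_\xi\langle\pi,F\rangle-\langle\pi,F\rangle\,\partial_\xi\theta.$$

The last term vanishes for covectors annihilating the velocity. This gives the correspondence on each side. The covector $\pi$ has one-sided limits at the crossing, since it solves a linear equation with bounded coefficients. Hence $\pi^\varepsilon$ tends to $(P,-\sigma\langle P,E\rangle)$ at each end of the collar.

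In the collar, $F^\varepsilon(\cdot,v)=(E,\sigma)$ near the copy. The solutions there are precisely the constant covectors of the form just found. Continuity of $\pi^\varepsilon$ is therefore equivalent to continuity of $P$. Finally, (2.4) follows from (2.1). ∎

#### 2.1.2. Lifts with restricted controls

From now on $K=1/\kappa$, and (A1) and (A2) hold. For small $\rho>0$, the *window* $[\alpha_i,\beta_i]$ is the interval around $t_i$ on which $|\bar z|\le\rho$. Its length is at most $2\rho/c_0$. Set

$$c=\rho^{1/3},\qquad U_{i,\pm}=\{u\in\Omega:\ \sigma_ia_\pm(\bar\xi_i,u)\ge c\}.$$

We write $U$ when the window and the side are clear. For small $\rho$, we have $v_i\in U$, and $\bar u(t)\in U$ a.e. in the window. On the ball $|\xi-\bar\xi_i|\le c/(2L)$,

$$\sigma_ia\ge c/2\ \text{ if }u\in U,\qquad \sigma_ia\le2c\ \text{ if }u\notin U. \tag{2.5}$$

A *$\rho$-lift* is defined like an extremal lift of $\bar\xi$, with two changes: $p_z$ may also jump at $\alpha_i$ and $\beta_i$, and in the windows (1.4) is required only for $u\in U$. We normalize $\rho$-lifts by $\sup|\pi|=1$.

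**Lemma 2.3.** *Assume* (A3). *There is $\gamma>0$ such that, for all small $\rho$, every $\rho$-lift has $p^0\le-\gamma$ and admits numbers $q_{i,\pm}\in[-2,2]$ with*

$$\langle P(t),G_\pm(\xi,u)\rangle+q_{i,\pm}\,a_\pm(\xi,u)\le-\gamma \tag{2.6}$$

*for $|t-t_i|\le\gamma$, $|\xi-\bar\xi_i|\le\gamma$ and $u\in\Omega$. Moreover, for $t$ inside the window with $\pm\bar z(t)>0$,*

$$\langle\pi(t),F_\pm(\xi,u)\rangle\le-\gamma/2\qquad\text{if }u\notin U_{i,\pm}\text{ and }|\xi-\bar\xi_i|\le c/(2L). \tag{2.7}$$

*Proof.* If the first assertion fails, there are $\rho_k\to0$ and $\rho_k$-lifts $\pi_k$ violating it with $\gamma=1/k$. The $P_k$ are equi-Lipschitz on $[0,t_f]$, and the $p_{z,k}$ are equi-Lipschitz between their jumps. Along a subsequence, $P_k\to P$ uniformly, $p_{z,k}\to p_z$ locally uniformly away from the $t_i$, and the relaxed controls converge weakly star. The limit $\pi$ satisfies (1.3)–(1.5).

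By (A2) and (1.3), $|p_{z,k}|\le L|P_k|/c_0$ on fixed neighborhoods of the $t_i$. The normalization therefore forces $\pi\not\equiv0$. So $\pi$ is an extremal lift, and $p^0<0$.

By (A3), the nonpositive function $u\mapsto\langle\pi_\pm,F_\pm(\bar\xi_i,u)\rangle$ is negative on the compact set where $\sigma_ia_\pm\le0$. Subtracting $\delta\sigma_ia_\pm$, with $\delta>0$ small, makes it negative on all of $\Omega$. Take $q_{i,\pm}=p_{z,\pm}-\delta\sigma_i$. By compactness and the uniform convergence of $P_k$, the first assertion holds for all large $k$ with a fixed $\gamma$. This is a contradiction.

To prove (2.7), apply (2.6) along $(\bar\xi,\bar u)$ and compare with $\langle\pi,\dot{\bar\xi}\rangle=0$. This gives $0\le\sigma_i(p_z-q_{i,\pm})\le3$. By (2.5) and (2.6), the left side of (2.7) is then at most $-\gamma+6c$. ∎

#### 2.1.3. Chains with jumps

Fix a small $\rho$. The times $\alpha_i,t_i,\beta_i$ divide $\bar\xi$ into $3N+1$ arcs. A *chain with jumps* $j=(j_1,\dots,j_N)$ is a sequence of $3N+1$ arcs of free durations with these properties.

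- Each arc is a relaxed trajectory of the same smooth dynamics, $F_-$ or $F_+$, as the corresponding arc of $\bar\xi$. On the window arcs the control set is $U$.
- The junctions of window $i$ occur at the levels $z=-\sigma_i\rho$, $0$ and $\sigma_i\rho$.
- Consecutive arcs join continuously, except that $j_i$ is added to $X$ at the end of window $i$.
- The endpoint conditions in (1.2) hold.

The cost of a chain is its final value of $x^0$. Chains are compared in the uniform norm, after rescaling each arc affinely to $[0,1]$.

Fix a small closed ball $\mathcal W$ around $\bar\xi$ in this norm. By (2.5), $z$ is strictly monotone on the window arcs of any chain in $\mathcal W$, and the other arcs avoid the interface. A chain in $\mathcal W$ with $j=0$ is thus admissible for (HOCP). By (A1),

$$\text{a chain in }\mathcal W\text{ with }j=0\text{ and cost at most }V\text{ equals }\bar\xi. \tag{2.8}$$

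We use the maximum principle in the following form [12, Theorem 6.2.1]. Consider an autonomous system on $[0,1]$ with compact control set, whose dynamics and its state derivative are continuous. Suppose that a trajectory minimizes a smooth endpoint cost $h$ among uniformly close trajectories with endpoints in a closed set $S$. Then there is $(\pi,\lambda_0)\neq0$, with $\lambda_0\ge0$, satisfying the adjoint equation, the maximization condition with constant maximum, and

$$(\pi(0),-\pi(1))\in\lambda_0\nabla h+\mathcal N_S.$$

This applies to relaxed arcs, since finite convex combinations of controls generate them.

**Lemma 2.4.** (a) *A $\rho$-lift exists.*

(b) *Suppose that chains with costs at most $V$ and jumps $j^k\ne0$ converge to $\bar\xi$, and that $j^k\to0$ and $j^k/|j^k|\to d$. Then some $\rho$-lift satisfies $\sum_i\langle P(\beta_i),d_i\rangle\ge0$.*

*Proof.* We prove (b). Put $d^k=j^k/|j^k|$. Minimize the cost minus $\lambda/k$ over $\lambda\in[0,|j^k|]$ and over chains in $\mathcal W$ with jumps $\lambda d^k$. A minimizer exists by compactness of relaxed trajectories. The minimum is less than $V$, so (2.8) forces $\lambda>0$. By (2.8) again, the minimizers converge to $\bar\xi$. They are therefore interior to $\mathcal W$ for large $k$.

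As in [6], stack the rescaled arcs into one state, treat the durations and $\lambda$ as constant states, and apply the maximum principle. We obtain a covector $\pi_k$ along the arcs with the following properties.

- Since the durations are free, the maximized Hamiltonian vanishes on each arc.
- Since $X$ is free at each junction, $P_k$ is continuous from one arc to the next.
- The endpoint conditions give (1.5) and $p^0_k=-\lambda_0$. In particular $\pi_k\not\equiv0$.
- Since $\lambda$ may be decreased, $\sum_i\langle P_{k,i},d_i^k\rangle\ge p_k^0/k$, where $P_{k,i}$ is the value of $P_k$ at the $i$th jump.

Normalize $\sup|\pi_k|=1$. The covectors are then equi-Lipschitz on each arc. Along a subsequence they converge uniformly, and the relaxed controls converge weakly star. The limit is the required $\rho$-lift.

For (a), apply the same maximum principle to $\bar\xi$ itself, with $j=0$. ∎

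### 2.2. Proof of Theorem 1.1

For small $\varepsilon$ and $\kappa$, the trajectory $\bar\xi$ meets the layer in $N$ transversal passages. By Proposition 2.2, its copy is admissible for $(\mathrm{OCP})_\varepsilon$ and has cost $V$.

Let $\varepsilon_k,\kappa_k\to0$, and let $(\eta_k,u_k)$ be any admissible regularized processes, defined on $[0,T_k]$, with costs at most $V$. To prove item 1, it suffices to show that $\eta_k$ is the copy of $\bar\xi$ for all large $k$. We omit the index $k$ on $\theta,e,K,\kappa$ and $\Phi_\sigma$.

**Proposition 2.5.** *We have $T_k\to t_f$, $\eta_k\to\bar\xi$ uniformly, and $K\int_0^{T_k}|1-\theta|\to0$.*

*Proof.* Set $z_k=\phi(\zeta_k)$, $\ell_k(\tau)=\int_0^\tau\theta\hat f^0$ and $\xi_k=(\tau,y_k,\ell_k,z_k)$. The cost of $\eta_k$ is $\ell_k(T_k)+K\int(1-\theta)$. By (2.2),

$$K\int_0^{T_k}|1-\theta|\le V-\ell_k(T_k)+4L\kappa T_k. \tag{2.9}$$

The right side is bounded, so $\int|1-\theta|\to0$.

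Put $w_{k,\pm}=\mathbf 1_{\{\pm z_k>0\}}\theta\hat F$. Then $\dot\xi_k$ equals $w_{k,-}+w_{k,+}$ plus $1-\theta$ in the time component. Along a subsequence, $T_k$ converges, $\xi_k\to\xi$ uniformly, and $w_{k,\pm}\to w_\pm$ weakly star.

The distance from $w_{k,\pm}(\tau)$ to the compact convex set $[0,2]\cdot\operatorname{co}F_\pm(\xi(\tau),\Omega)$ tends to zero uniformly. Hence $w_\pm(\tau)$ belongs to this set a.e. Also, $w_\pm=0$ where $\pm z<0$.

The $z$-components of $w_{k,+}$ and $w_{k,-}$ are the derivatives of $\max(z_k,0)$ and $\min(z_k,0)$. The same holds in the limit, so both $w_+$ and $w_-$ are tangent to the interface a.e. on $\{z=0\}$.

Thus $\xi$ is an admissible relaxed trajectory. Its cost is at most $V$ by (2.9), so $\xi=\bar\xi$, and the whole sequence converges. The right side of (2.9) now tends to zero, which gives the remaining assertions. ∎

Under (A3′), item 1 follows at once. For large $k$, the trajectory $\eta_k$ meets the layer only near the points $\bar\xi_i$, where every control is $\sigma_i$-transversal. By Proposition 2.2, it is the copy of an admissible hybrid trajectory with the same cost. That trajectory is $\bar\xi$ by (A1).

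Now assume (A3). Fix a window $i$, omit its index, and suppose by symmetry that $\sigma_i=1$. In a slightly larger time interval, let $\alpha^k$ and $\beta^k$ be the first times at which $\zeta_k=-\rho$ and $\zeta_k=\rho$. They converge to the endpoints of the window. On $[\alpha^k,\beta^k]$ write

$$(X,z)=\Phi_1(\eta_k),\qquad z^*(\tau)=\max_{[\alpha^k,\tau]}z.$$

Call a time *good* if $z=z^*\neq0$ and $u_k\in U$. Let $\mathcal B$ be the set of the other times, and put

$$\Delta_1=\int_{\mathcal B}\theta,\qquad \Delta_2=K\int_{\alpha^k}^{\beta^k}e_+,\qquad\Delta=\Delta_1+\Delta_2,$$

where $e_\pm=\max(\pm e,0)$. The quantity $\Delta$ measures how far the passage is from being transversal.

**Proposition 2.6.** *Fix $\rho$ small enough. For large $k$, this part of $\eta_k$ can be replaced, with the same endpoints, by two window arcs of a chain followed by a jump $j$ such that*

$$|j|\le C\Delta,\qquad\langle P(\beta_i),j\rangle\le-\gamma\Delta/4\quad\text{for every }\rho\text{-lift}. \tag{2.10}$$

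*As $k\to\infty$, we have $\Delta\to0$, and the two arcs converge to those of $\bar\xi$.*

*Proof.* The constants $C$, and those in $O(\cdot)$, are independent of $\rho$ and $k$. For large $k$, the curve $(X,z)$ and the points at which hatted functions are evaluated lie within $O(\rho)$ of $\bar\xi_i$. By Lemma 2.1,

$$\dot X=\theta\hat G+eE,\qquad\dot z=\theta\hat a .$$

At good times, (2.5) gives $e=0$ and $\hat F=F(X,z,u_k)$. Almost everywhere, $\dot z^*=\dot z$ on $\{z=z^*\}$ and $\dot z^*=0$ elsewhere. Thus (2.2) and (2.5) yield

$$K\int e_-\le2L\kappa\Delta_1,\qquad 0\le\dot z^*\le2c\theta\quad\text{a.e. on }\mathcal B. \tag{2.11}$$

*Construction of the arcs.* For $s\in[-\rho,\rho]$, let $\tau(s)$ be the first time at which $z=s$. Taking $u_k$ Borel, put $\tilde u(s)=u_k(\tau(s))$ if $\tau(s)$ is good, and $\tilde u(s)=v_i$ otherwise. Solve

$$\frac{d\tilde X}{ds}=\frac Ga(\tilde X,s,\tilde u(s)),\qquad\tilde X(-\rho)=X(\alpha^k).$$

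The solution moves by $O(\rho/c)=O(c^2)$, so it remains in the ball where (2.5) holds. Parameterized by time, it gives the two window arcs.

Set $R=X-\tilde X\circ z^*$ and $j=R(\beta^k)$. Wherever $\dot z^*>0$, the level $z^*$ is being reached for the first time. Therefore, almost everywhere,

$$|\dot R|\le Cc^{-2}|R|\,\dot z^*\ \text{ at good times},\qquad\dot R=\theta\hat G+eE+O(c\theta)\ \text{ on }\mathcal B.$$

Since $\int c^{-2}\dot z^*=2c$ and $|E|\le2K$, Gronwall's lemma and (2.11) give

$$\sup|R|\le C\Delta,\qquad j=\int_{\mathcal B}\theta\hat G+E\int e+O(c\Delta). \tag{2.12}$$

*Sign of the jump.* On each side,

$$\int_{\{\pm z>0\}}\dot z=\rho=\int_{\{\pm z^*>0\}}\dot z^*,$$

and the good times contribute equally to the two integrals. By (2.11),

$$0\le\int_{\mathcal B\cap\{\pm z>0\}}\theta\hat a\le2c\Delta_1 .$$

Let $P$ be the value at $\beta_i$ of any $\rho$-lift. Multiplying (2.6) by $\theta$ and integrating over $\mathcal B$ now gives

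$$\int_{\mathcal B}\theta\langle P,\hat G\rangle\le-(\gamma-8c)\Delta_1.$$

Since $\langle P,E\rangle=p_t+Kp^0$, we also have, for $\kappa\le\gamma/2$,

$$-2K\le\langle P,E\rangle\le-\gamma K/2. \tag{2.13}$$

Combining these inequalities with (2.11) and (2.12), we obtain

$$\langle P,j\rangle\le-\gamma\Delta_1-\tfrac\gamma2\Delta_2+C(c+\kappa)\Delta.$$

This proves (2.10) when $\rho$ is small and $k$ is large.

*Convergence.* Let $S_k$ be the set of times in $[\alpha^k,\beta^k]$ at which $z\ne0$ and $u_k\notin U$. Take a $\rho$-lift $\pi$, which exists by Lemma 2.4(a), and a compact interval $J\subset(\alpha_i,\beta_i)\setminus\{t_i\}$. For large $k$, the restriction of $\eta_k$ to $J$ is outside the layer. By (1.4) on $U$ and by (2.7),

$$\int_J\langle\pi,\dot\eta_k\rangle\le o(1)-\tfrac\gamma2|S_k\cap J|.$$

The left side tends to $\int_J\langle\pi,\dot{\bar\xi}\rangle=0$. Since $J$ is arbitrary, $|S_k|\to0$.

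Next, $\int_{\{z<z^*\}}\dot z=0$, while $\dot z\ge c\theta/2$ outside $S_k$. Hence $\Delta_1\le(2+4L/c)|S_k|\to0$. Integrating the time component of (2.1) gives $\int e=\int(1-\theta)$. By (2.11) and Proposition 2.5,

$$\Delta_2\le K\int|1-\theta|+2L\kappa\Delta_1\to0.$$

The convergence of the arcs follows from (2.12) and Proposition 2.5. ∎

*End of the proof of item 1.* Make this replacement in every window. We obtain chains converging to $\bar\xi$, with costs at most $V$ and jumps $j^k\to0$. By (2.10), there is $\gamma'>0$ such that

$$\sum_i\langle P(\beta_i),j_i^k\rangle\le-\gamma'|j^k|$$

for every $\rho$-lift and all large $k$. If $j^k\ne0$ infinitely often, a limit point of $j^k/|j^k|$ contradicts Lemma 2.4(b).

Hence $j^k=0$ for large $k$, and the chain is $\bar\xi$ by (2.8). Since a $\rho$-lift exists, (2.10) also gives $\Delta=0$ in every window. Almost every time outside the collar is then good, and in the collar $e=0$ gives $\dot\zeta_k=\sigma_i$. So $\zeta_k$ is strictly monotone in the window. By (2.12), $\Phi_{\sigma_i}(\eta_k)$ traces $\bar\xi$ there. Thus $\eta_k$ is the copy of $\bar\xi$.

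*Proof of item 2.* Let $u^\varepsilon$ be the control of the copy, and let $\pi$ and $\pi^\varepsilon$ be related by Proposition 2.2(b). They coincide outside the layer, so they satisfy the same endpoint conditions. It remains to compare the maximization conditions in the layer.

Under (A3′), formula (2.4) reads $\langle\pi^\varepsilon,F^\varepsilon\rangle=\theta\langle\pi,F\rangle$ for every $u$. The two conditions are therefore equivalent.

Under (A3), this identity holds outside the collar for $u\in U$. If either covector is an extremal lift, then $\pi$ is a $\rho$-lift after normalization. By (2.7), it satisfies (1.4) for every $u$, so it is an extremal lift. For $u\notin U$ outside the collar, (2.2), (2.4), (2.7) and (2.13), which holds at all times, give

$$\langle\pi^\varepsilon,F^\varepsilon\rangle\le\theta\,(-\gamma/2+4L\kappa)\le0.$$

In the collar, $\langle\pi^\varepsilon,F^\varepsilon\rangle=e\langle P,E\rangle\le0$ for every $u$. Thus $\pi^\varepsilon$ is an extremal lift as well. ∎

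### 2.3. Proof of Corollary 1.2

Let $\omega_i(t,x)\in[0,1]$ be a smooth cutoff equal to $1$ near $(t_i,\bar x(t_i))$ and supported within a small distance $\delta$ of this point. Let $\lambda_{i,\pm}(u)\in[0,1]$ be a smooth function of $\sigma_ia_\pm(\bar\xi_i,u)$, equal to $1$ below $c_0/4$ and to $0$ above $c_0/2$. Near each crossing, replace $F_\pm(\xi,u)$ by

$$(1-\omega_i\lambda_{i,\pm})F_\pm(\xi,u)+\omega_i\lambda_{i,\pm}F_\pm(\xi,v_i).$$

The new velocities lie in the convex hulls of the old ones, and $(\bar\xi,\bar u)$ is unaffected for small $\delta$. The new problem therefore satisfies (A1), (A2) and (A3′). Theorem 1.1 applies to it with a threshold $\varepsilon_0(\delta)$. Take $\kappa=\varepsilon$, and let $\delta(\varepsilon)\to0$ slowly enough that $\varepsilon<\varepsilon_0(\delta(\varepsilon))$. ∎

## 3. Applications

### 3.1. Minimal time orbit transfer with eclipses

Consider the coplanar problem of [7, section 3] in a frame rotating with the shadow. Let $q$ be the position, $w=\dot q$ the velocity, $m$ the mass, and $\Gamma(q,w)$ the sum of the gravitational and inertial accelerations. Outside the Earth, whose radius is $r_E$, the shadow is $\{q_1>0,\ |q_2|<r_E\}$. The thrust $T_{\max}u$, with $|u|\le1$, is available only in the light, where the mass decreases at the rate $\beta T_{\max}|u|$.

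Near the upper edge of the shadow take $z=q_2-r_E$; the lower edge is symmetric. Then $a_\pm=w_2$. With

$$D=\phi'(\zeta)+\psi'(\zeta)\chi(w_2),\qquad\theta=\phi'(\zeta)/D,\qquad\hat q=(q_1,r_E+\phi(\zeta)),$$

the regularized system is

$$\dot q_1=\theta w_1,\qquad\dot\zeta=\frac{w_2}{D},$$

$$\dot w=\theta\Big(\Gamma(\hat q,w)+\mathbf 1_{\{\zeta>0\}}\frac{T_{\max}}m u\Big),\qquad\dot m=-\theta\,\mathbf 1_{\{\zeta>0\}}\beta T_{\max}|u|.$$

It is $C^\infty$ in the state, because $\theta$ vanishes near $\zeta=0$. The control enters it in the same way as in the original system.

The normal velocity depends neither on the control nor on the side, so (A2) implies (A3′). Theorem 1.1 therefore applies under (A1) and (A2) alone: for small parameters, the regularized problem has exactly the hybrid transfer time and initial adjoint vectors. It matters here that we do not require uniqueness of the lift on subintervals, since the control has no effect on shadow arcs.

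Part of this conclusion does not need $\varepsilon$ to be small. By Proposition 2.2, all trajectories and extremals that start and end outside the layer, and satisfy $|w_2|>2\kappa$ in it, are reproduced exactly outside it. This holds for any $K$. With $K=1$ one has $f^{0\varepsilon}=1$, so these hybrid extremals are obtained from a smooth minimal time problem, without jump conditions. We make no claim about numerical conditioning.

### 3.2. Snell's problem and the usual regularizations

Let $n=2$, $f_\pm=u/\nu_\pm$ with $|u|\le1$, and $f^0_\pm=1$, where $\nu_-\ne\nu_+$ are positive constants. Consider the minimal time $T(y_1)$ from $(0,-1)$ to $(y_1,1)$, with $B$ and the range of final times large enough to be inactive.

The usual stratified blend is $(1-h(z))f_-+h(z)f_+$. Here $h:\mathbb R\to[0,1]$ is continuous, vanishes for $z\le-\varepsilon$, and equals $1$ for $z\ge\varepsilon$, with $\varepsilon<1$. It corresponds to a continuous refractive index $\nu(z)$.

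**Proposition 3.1.** *For every $y_1$, Theorem 1.1 applies to this problem. For any blend as above, the minimal time equals $T(y_1)$ only for isolated values of $y_1$.*

*Proof.* We use the classical travel-time formulas for layered media. Let $\nu$ be either the step index or the blended one. For $|p|<\min\nu_\pm$, set

$$A(p)=\int_{-1}^1\sqrt{\nu(z)^2-p^2}\,dz.$$

The map $-A'$ is an analytic diffeomorphism onto $\mathbb R$. Along any relaxed trajectory, the function $py+\int_0^z\sqrt{\nu^2-p^2}$ increases at rate at most $1$. Equality requires full speed in the direction $(p,\sqrt{\nu^2-p^2})$. The optimal trajectory is therefore unique and transversal. Its duration is $py_1+A(p)$, where $y_1=-A'(p)$.

For the step index this gives (A1) and (A2), with $v_1=(0,1)$. Every lift has $p_t=0$ and $|(p_y,p_z)|=-p^0\nu$. It is thus normal and has a unique maximizing control, so (A3) holds.

Both minimal times are analytic in $y_1$. If they agree on a set with an accumulation point, they agree everywhere. Since $p=T'(y_1)$, the two functions $A$ then agree as well. Their Taylor coefficients at $0$ show that $\int_{-1}^1\nu\,Q(\nu^{-2})\,dz$ has the same value for both indices, for every polynomial $Q$. Take

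$$Q(s)=(s-\nu_-^{-2})^2(s-\nu_+^{-2})^2.$$

The integral is zero for the step index and positive for the continuous one, a contradiction. ∎
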